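# Asymptotically exact privacy safe precision for dual splitting, with application to load flattening

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ agents with bounded private constraint sets who track a $T$-dimensional target under a quadratic loss, using public messages only. Belletti, Le Floch, Moura and Bayen bound the dual error by $2(1+1/\sigma)\kappa_{\min}/N$, where $\sigma$ is the regularization weight and $\kappa_{\min}$ is the Mean Square Error imposed on an eavesdropper. With privacy calibrated on one Gaussian broadcast of total variance $\kappa_{\min}$, we prove that the best worst-case error, for fixed $T$ and large $N$, is $(1+o(1))\kappa_{\min}/(2N)$. For convex agents, the whole duality gap reaches this value as soon as $N\sigma^2\to\infty$. Neither convexity nor regularization is needed if a random panel of about $\sqrt N\log^7N$ agents discloses its data. These thresholds are tight up to the logarithmic factor. If $\sigma\sqrt N$ is small and all but a small multiple of $\sqrt N$ agents keep a bounded Rényi privacy loss, the constant in the worst-case duality gap is strictly larger.**

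## I. Introduction

This article concerns optimization problems in which many agents, each with its own constraints, are coupled only through their average action. Dual splitting lets them coordinate through a price, and noise hides their individual responses. For the flattening of a load curve by electric vehicles, Theorem 1 of [1] bounds the resulting dual error by $2(1+1/\sigma)\kappa_{\min}/N$ when the attacker averages the messages it intercepts. We determine how far this bound can be lowered.

Much is known about orders of magnitude. Private charging and allocation with a trusted coordinator are treated in [2], [3]. Without one, near-optimal rates for convex learning appear in [4], and lower bounds for interactive protocols in [5]. The weighted averaging of [6] removes the factor $1+1/\sigma$ and gives $2\kappa_{\min}/N$ in the limit of many iterations. Efficient constants are known for a fixed smooth objective [7], [8] and for regular parametric models under local privacy [9]. Nonconvex agents can be handled by randomization, at an additional cost of order $1/N$ [10]. Secretly correlated noise gives better rates [11], but requires shared secrets, which are absent here.

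These results do not identify the optimal constant for our problem. The dual function changes with $N$, and it may have kinks at the scale of the noise. We show that the constant is $1/2$, which improves [1] asymptotically by the factor $4(1+1/\sigma)$. Our algorithms spend almost the whole privacy budget on one noisy broadcast per agent. They then solve, up to a negligible error, the problem whose target is shifted by the average of that noise. The guarantees cover the schedules as well as the price. Against agents with a fixed schedule, they need no assumption on the attacker's estimator.

For regularized fleets we adapt the idea of transmitting increments [12], [13]. The harder case is that of unregularized or on/off chargers, whose increments can be large. There we measure the rigid directions of the fleet first and the flexible ones afterwards. This uses a small panel of exposed agents, a device related to the hybrid model of privacy [14], and a design in the sense of Kiefer and Wolfowitz [15]. We prove that the panel cannot be dispensed with.

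Section II states the problem and Section III analyzes a pilot descent. Section IV gives the privacy model and bounds what the community can learn. Section V contains the two algorithms and the two lower bounds.

## II. General problem formulation

Agent $n\in\{1,\dots,N\}$ has a private *type* $(\mathcal C_n,r_n)$. The set $\mathcal C_n$ is a nonempty compact subset of the Euclidean unit ball of $\mathbb R^T$, and $r_n$ is a continuous cost on it. Boundedness is not assumed in [1]; for chargers it expresses power limits. The target $o\in\mathbb R^T$ is public. A bar, or the symbol $\operatorname{av}$, denotes an average over the agents.

Main problem:

$$\min_{u_n\in\mathcal C_n}\ F(u)=\tfrac12\|\bar u-o\|^2+\operatorname{av}r_n(u_n).\tag{1}$$

The fleet is *$\sigma$-regularized* if every $\mathcal C_n$ is convex and every $r_n$ is $\sigma$-strongly convex. The load flattening program of [1] has convex sets and $r_n=\frac\sigma2\|\cdot\|^2$. An agent is *rigid at $u$* if $\mathcal C_n=\{u\}$.

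The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise. Ties are broken by fixed measurable rules.

## III. Distributed optimization

### A. Dual splitting and the duality gap

*1) Responses and regrets:* Let $b_n(\lambda)$ minimize $\lambda^\top u+r_n(u)$ over $\mathcal C_n$, and let $\psi_n(\lambda)$ be the minimum. The regret of $u$ at price $\lambda$ is
$$e_n(u,\lambda)=\lambda^\top u+r_n(u)-\psi_n(\lambda)\ge0.$$
Optimality of $b_n(x)$ at the price $x$ gives $e_n(b_n(x),\lambda)\le2\|x-\lambda\|$.

Dual split reformulation:

$$\min_\lambda\ f(\lambda)=\tfrac12\|\lambda\|^2+\lambda^\top o-\operatorname{av}\psi_n(\lambda).\tag{2}$$

The function $f$ is 1-strongly convex, with minimizer $\lambda^*$. Expanding the square shows that the duality gap is

$$G(u,\lambda)=F(u)+f(\lambda)=\tfrac12\|\lambda+o-\bar u\|^2+\operatorname{av}e_n(u_n,\lambda).\tag{3}$$

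Since $G\ge0$ everywhere, $G(u,\lambda)$ bounds the sum of the primal error $F(u)-\min F$ and the dual error $f(\lambda)-f(\lambda^*)$.

*2) Randomized schedules:* Let $\pi=(\pi_n)$ consist of finitely supported laws on the sets $\mathcal C_n$, and let $m(\pi)$ be the average of their means. We extend $F$ and $G$ by replacing $\bar u$ with $m(\pi)$, and costs and regrets with their expectations. Identity (3) persists. From $0\le G(\pi,\lambda^*)\le G(\pi,\lambda)$ we get

$$\|\lambda-\lambda^*\|^2\le2G(\pi,\lambda),\qquad\|m(\pi)-o-\lambda^*\|^2\le2G(\pi,\lambda).\tag{4}$$

*3) Shifting the target:* Let $\nu_1,\dots,\nu_N$ be independent with law $\mathcal N(0,\eta^2I)$. A tilde marks the problem with target $o-\bar\nu$. By (3) and Minkowski's inequality, any random output satisfies

$$\sqrt{\mathbb E\,G(\hat u,\hat\lambda)}\le\sqrt{\frac{T\eta^2}{2N}}+\sqrt{\mathbb E\,\tilde G(\hat u,\hat\lambda)}.\tag{5}$$

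Our algorithms will make $\mathbb E\tilde G=o(1/N)$.

### B. A pilot descent

*1) The method:* We use the weights of [6] and recover schedules by averaging, as in [16]. Put $A_j=j(j+1)/2$ and $p_j=j/A_N$.

> **Data:** Sets contained in the ball of radius $R$ about $0$, target $o$, parameter $\epsilon\in(0,1]$.
>
> **Result:** The price $\lambda^0=\sum_jp_j\lambda_j$, the laws $\pi_n$ giving weight $p_j$ to $b_n(\lambda_j)$, and their means $u_n^0$.
>
> Set $\lambda_1=-o$. For $j=1,\dots,N$:
> 1. Each agent broadcasts $b_n(\lambda_j)$ plus fresh noise $\mathcal N(0,4R^2N\epsilon^{-2}I)$.
> 2. Let $c_j$ be the average broadcast minus $o$, and set $\lambda_{j+1}=\lambda_j+\frac2{j+1}(c_j-\lambda_j)$.
>
> **Algorithm 1:** Pilot descent

*2) Bounding the gap:* Let $\Gamma=\sum_jp_jG(\pi,\lambda_j)$. By convexity, $G(\pi,\lambda^0)\le\Gamma$. The average noise $\xi_j$ of round $j$ has law $\mathcal N(0,\tau^2I)$ with $\tau=2R/\epsilon$. Writing $\xi=\sum_jp_j\xi_j$, we have $\lambda_{N+1}=m(\pi)-o+\xi$. The update gives
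$$A_j\|\lambda_{j+1}\|^2-A_{j-1}\|\lambda_j\|^2=2j\lambda_j^\top c_j-j\|\lambda_j\|^2+\frac{j^2}{A_j}\|c_j-\lambda_j\|^2 .$$
The costs $r_n$ cancel in $\Gamma$, so that
$$\Gamma=\tfrac12\|m(\pi)-o\|^2+\sum_jp_j\Big(\tfrac12\|\lambda_j\|^2-\lambda_j^\top(c_j-\xi_j)\Big).$$
Summing the first identity over $j$ and substituting yields

$$\Gamma\le\frac1{A_N}\sum_j\|c_j-\lambda_j\|^2-(m(\pi)-o-\lambda^*)^\top\xi+\sum_jp_j(\lambda_j-\lambda^*)^\top\xi_j.\tag{6}$$

By (4), the second term is at most $\Gamma/4+2\|\xi\|^2$.

To the third term we apply Markov's inequality for the Gaussian exponential martingale with parameter $N/(8\tau^2)$. With probability at least $1-e^{-t}$, this term is at most
$$\frac N{16}\sum_jp_j^2\|\lambda_j-\lambda^*\|^2+\frac{8\tau^2t}N\le\frac\Gamma4+\frac{8\tau^2t}N,$$
where we used $p_j\le2/N$ and (4).

Finally, $c_j-\lambda_j$ equals a vector of norm at most $2R$, plus $\xi_j$, minus a weighted average of the earlier noises. The first term of (6) plus $2\|\xi\|^2$ is therefore at most $16R^2/N+Z$, where $Z$ is a nonnegative quadratic form in the noises with mean at most $12T\tau^2/N$. Such a form exceeds $(2+3t)\mathbb EZ$ with probability at most $e^{-t}$ [17, Lemma 1]. Collecting the three bounds proves the following.

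**Lemma 1:** Let $a=T/(N\epsilon^2)$. For all types and all $t\ge0$,
$$\mathbb P\big(\Gamma>CR^2a(1+t)\big)\le2e^{-t}.$$

## IV. Privacy preservation

### A. Privacy model

*1) Public protocols:* A protocol consists of finitely many public messages. Each depends on the earlier ones and on its sender's type and private coins. Different agents have independent coins, and the coordinator's coins are public. The price $\hat\lambda$ is a function of the transcript $\Pi$. Agent $n$ computes $\hat u_n\in\mathcal C_n$ from $\Pi$, its type and its coins.

Grouping the messages by sender gives a standard fact. If the types range over a finite set, the density of $\Pi$ with respect to a fixed measure has the form

$$\prod_nq_n(\Pi;\text{type of }n).\tag{7}$$

Likewise, if the types are independent, the pairs (type, private coins) remain independent given $\Pi$.

*2) The criterion:* A protocol is *$(\eta,\delta,\mu,M)$-private* if the following two conditions hold.

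- **(P1)** For every $n$ and all types of the other agents, there is a randomized map $\mathsf S$ with this property: whenever agent $n$ is rigid at $u$, the laws of $\Pi$ and $\mathsf S(u+\nu_n)$ are within total variation distance $\delta$.
- **(P2)** The public coins first select a *panel* $J$ of at most $M$ agents. Given $J$, an arbitrary change in the type of one agent outside $J$ changes the law of $\Pi$ by at most $\mu^2$ in the Rényi divergence $D_2=\log(1+\chi^2)$.

Condition (P1) sets the noise level. Under any prior on $u$, no attacker beats the best Mean Square Error (MSE) obtainable from one noisy broadcast by more than $4\delta$. Condition (P2) is Rényi differential privacy [18] for the entire type. When $M=0$, it protects every agent.

We recall that two Gaussian laws with covariance $s^2I$ and means at distance $y$ have $D_2=y^2/s^2$ and Kullback-Leibler divergence $y^2/(2s^2)$. Bounds on either divergence add under adaptive composition. Algorithm 1 thus contributes $\epsilon^2$ to $\mu^2$. Replacing one agent's messages in it by pure noise costs at most $\epsilon^2/8$ in Kullback-Leibler divergence.

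*3) Relation to the iteration budget of [1]:* That budget is calibrated on agents with constant responses, against which the empirical mean has parameters $\gamma=\kappa=1$ in the notation of [1]. With Gaussian noise, the $i^{\max}$ broadcasts of such an agent are equivalent to a single one of total variance $\kappa_{\min}$. We therefore set
$$\kappa_{\min}=T\eta^2 .$$
The Gaussian holistic descent of [1] is then $(\eta,0,2/\eta,0)$-private, and Theorem 1 of [1] reads

$$\mathbb E[f(\hat\lambda)-f(\lambda^*)]\le2\Big(1+\frac1\sigma\Big)\frac{\kappa_{\min}}N.\tag{8}$$

### B. Limits on collective learning

Fix $T$ and $\eta$, and consider protocols satisfying (P1) with $N\to\infty$ and $\delta\to0$.

*1) A family of random fleets:* Take $o=0$ and $r_n=\frac\sigma2\|\cdot\|^2$. Let $s=\max(\delta^{1/4},N^{-1/8})$, $\vartheta\in[-s^2,s^2]^T$ and $p\in\{0,N^{-1/2}\}$. The agents are drawn independently.

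- With probability $p$, an agent is *flexible*: its set is $[-1,1]\times\{0\}^{T-1}$.
- Otherwise it is rigid at $u_n\in\{-s,s\}^T$, whose coordinates $u_{k,n}$ are independent with means $\vartheta_k$.

Let $\Pi^+$ consist of $\Pi$, the set of flexible agents, and their output schedules.

*2) Fisher information:* We bound the information in $\Pi^+$ about $\vartheta_k$, in the spirit of [19]. Condition on the flexible set, whose law does not involve $\vartheta$. Given $\Pi$, the flexible schedules carry no further information. With $V=s^2-\vartheta_k^2$, the score is
$$V^{-1}\sum_{n\text{ rigid}}\mathbb E[u_{k,n}-\vartheta_k\mid\Pi].$$
The summands are uncorrelated, by conditional independence. The variance of each is $V$ minus the least MSE for $u_{k,n}$ given $\Pi$.

Revealing the other types can only lower this MSE. By (P1), the variance is therefore at most $\operatorname{Var}g(Y)+4s^2\delta$, where $Y=u_{k,n}+\nu_{k,n}$ and $g(Y)=\mathbb E[u_{k,n}\mid Y]$. Now
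$$0\le g'(Y)=\operatorname{Var}(u_{k,n}\mid Y)/\eta^2\le s^2/\eta^2,$$
so $\operatorname{Var}g(Y)\le s^4(\eta^2+s^2)/\eta^4$. Since $V\sim s^2$ and $\delta/s^2\to0$, the information is at most $(1+o(1))N/\eta^2$.

The van Trees inequality [20] bounds a Bayes MSE from below by the inverse of the sum of the mean Fisher information and the information of the prior. The squared cosine prior on $[-s^2,s^2]$ has information $\pi^2/s^4=o(N)$. This gives the next lemma.

**Lemma 2:** Uniformly in $\vartheta$ and $p$, the Fisher information of $\Pi^+$ about $\vartheta_k$ is at most $(1+o(1))N/\eta^2$. If $\vartheta_k$ has the squared cosine prior, every estimator of it based on $\Pi^+$ has MSE at least $(1-o(1))\eta^2/N$, whatever the other coordinates of $\vartheta$.

*3) Efficient estimators are Gaussian:* The following is a limiting form of an argument of Hodges and Lehmann [21]. For each $N$, consider a finite mixture of fixed laws, with positive weights that are smooth in a real parameter $t$. Let $L_t$ be its score and $Y_N$ a statistic. Suppose that, uniformly on every bounded interval of $t$,

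$$\mathbb E_tL_t^2\le1+o(1),\qquad\mathbb E_t(Y_N-t)^2\le1+o(1).\tag{9}$$

Let $B_N(t)$ be the bias of $Y_N$. The Cramér-Rao inequality gives $(1+B_N')^2\le1-B_N^2+o(1)$. Hence the $B_N$ are locally bounded and equi-Lipschitz, and $B_N'\le-B_N^2/2+o(1)$.

Any subsequential limit $B$ satisfies $|B|\le1$ and $B'\le-B^2/2$ almost everywhere on $\mathbb R$. It is thus monotone and square integrable, and so it is zero. It follows that
$$\mathbb E_t\big(L_t-(Y_N-t)\big)^2\le-2B_N'(t)+o(1)$$
has vanishing integral over bounded intervals. For continuous, compactly supported $\varphi$,
$$\frac d{dt}\mathbb E_t\big[\varphi(Y_N)e^{t^2/2-tY_N}\big]=\mathbb E_t\big[\varphi(Y_N)e^{t^2/2-tY_N}(L_t-Y_N+t)\big],$$
and by Cauchy-Schwarz the integral of the right side vanishes too.

The laws of $Y_N$ are tight by (9). Along any subsequence, their limits at $0$ and at $t$ therefore satisfy $\mathbb Q_t(dy)=e^{ty-t^2/2}\mathbb Q_0(dy)$. Both have mass one, so $\mathbb Q_0$ has moment generating function $e^{t^2/2}$.

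**Lemma 3:** Under (9), the law of $Y_N$ at $t=0$ converges to $\mathcal N(0,1)$.

## V. Application to load flattening

### A. Regularized fleets

*1) One broadcast, then increments:* Let the fleet be $\sigma$-regularized with $\sigma>0$, so that each $b_n$ is $1/\sigma$-Lipschitz. Set
$$\epsilon=\Big(\frac T{N\sigma^2}\Big)^{1/10},\qquad R=\epsilon^2,$$
and assume $\epsilon\le\min(1,1/\eta)$. In Lemma 1 we then have $a=\sigma^2\epsilon^8\ge T\eta^2/N$.

> **Data:** A $\sigma$-regularized fleet, target $o$, noise level $\eta$.
>
> **Result:** A price $\hat\lambda$ and schedules $\hat u_n\in\mathcal C_n$.
>
> 1. Run Algorithm 1 with radius 1, obtaining $(\lambda_j)$, $\lambda^0$ and $u^0$.
> 2. Each agent broadcasts $y_n=u_n^0+\nu_n$.
> 3. Run Algorithm 1 with radius $R$, sets $\{v:u_n^0+v\in\mathcal C_n,\ \|v\|\le R\}$, costs $r_n(u_n^0+\cdot)$ and target $o-\bar y$. Call its price $\lambda'$ and its means $v_n$.
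> 4. Set $\hat u_n=u_n^0+v_n$. Output $\hat\lambda=\lambda'$ if $\sum_jp_j\|\lambda_j-\lambda'\|\le\sigma R$, and $\hat\lambda=\lambda^0$ otherwise.
>
> **Algorithm 2:** Dual splitting around one broadcast

*2) Precision:* Step 3 addresses the problem with target $o-\bar\nu$, with each agent confined to distance $R$ from $u_n^0$. Let $f^R$ be the dual of this confined problem, and put
$$g=\tilde F(\hat u)+f^R(\lambda'),\qquad H=\sum_jp_j\tilde G(u^0,\lambda_j).$$
Convexity and Lemma 1 give $\mathbb Eg\le CR^2a$. With $\Gamma$ taken from Step 1, identity (3) gives $H\le2\Gamma+\|\bar\nu\|^2$, and hence $\mathbb EH^2\le Ca^2$.

If a price $\lambda$ passes the test of Step 4, then $\|b_n(\lambda)-u_n^0\|\le R$ for all $n$, and so $f^R(\lambda)=\tilde f(\lambda)$. When $\lambda'$ passes, we therefore have $\tilde G(\hat u,\hat\lambda)=g$.

Suppose that $\lambda'$ fails. Weak duality for the confined problem gives $\tilde F(\hat u)\le\tilde F(u^0)+g$, so $\tilde G(\hat u,\lambda^0)\le g+H$.

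Suppose moreover that $H\le\sigma^2R^2/8$. By (4), the minimizer $\tilde\lambda$ of $\tilde f$ satisfies
$$\sum_jp_j\|\lambda_j-\tilde\lambda\|\le\sqrt{2H}\le\sigma R/2.$$
Every price within $\sigma R/2$ of $\tilde\lambda$ then passes the test. Consequently $\tilde\lambda$ also minimizes $f^R$, and $\|\lambda'-\tilde\lambda\|>\sigma R/2$. Applying (4) to the confined problem gives $g\ge\sigma^2R^2/8\ge H$.

In all cases, $\tilde G(\hat u,\hat\lambda)\le2g+8H^2/(\sigma R)^2$. Thus
$$\mathbb E\tilde G\le C\epsilon^4a=C\epsilon^2T/N,$$
and (5) applies.

*3) Privacy:* The three communication steps contribute $\epsilon^2$, $4/\eta^2$ and $\epsilon^2$ to $\mu^2$.

Let $u_n^*=b_n(\lambda^*)$ be the optimal schedule of agent $n$. Consider a simulator that knows the other types and receives $u_n^*+\nu_n$. It posts this vector for agent $n$ in Step 2, and pure noise in Steps 1 and 3. By (4), $\|u_n^0-u_n^*\|\le\sqrt{2\Gamma}/\sigma$. The Kullback-Leibler divergence of the real transcript from the simulated one is therefore at most
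$$\frac{\epsilon^2}4+\frac{\mathbb E\|u_n^0-u_n^*\|^2}{2\eta^2}\le\frac{\epsilon^2}4+\frac{C\epsilon^8}{\eta^2}.$$
For a rigid agent the second term is absent. Pinsker's inequality completes the proof of our first theorem.

**Theorem 1:** Let $\sigma>0$ and $\epsilon=(T/(N\sigma^2))^{1/10}\le\min(1,1/\eta)$. On $\sigma$-regularized fleets, Algorithm 2 is $(\eta,\epsilon,\mu,0)$-private with $\mu^2=4/\eta^2+2\epsilon^2$, and

$$\mathbb E\,G(\hat u,\hat\lambda)\le\frac{\kappa_{\min}}{2N}\Big(1+\frac{C\epsilon}\eta\Big)^2.\tag{10}$$

For every agent, rigid or not, the transcript can be simulated from $u_n^*+\nu_n$ and the other types, within total variation distance $\epsilon+C\epsilon^4/\eta$.

For fixed $\eta$ and $N\sigma^2/T\to\infty$, this divides (8) by $(4-o(1))(1+1/\sigma)$, while also accounting for the primal error. Asymptotically, an agent reveals nothing beyond one noisy copy of its optimal schedule.

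The MSE floor of [1] can also be met exactly. The Fisher information about a rigid agent's position is $(\eta^{-2}+\epsilon^2/4)I$. Multiplying $\eta$ by a suitable factor $1+o(1)$ thus forces every unbiased estimator of that position to have MSE at least $\kappa_{\min}$.

### B. Arbitrary fleets

We now drop convexity and regularization. In this subsection constants depend on $T$ and $\eta$, and $N$ is large. Choose $\ell\in[\log N,N^{1/16}]$ and set
$$\epsilon=\ell^{-1/2},\quad\beta=\ell^{-3},\quad\rho=\frac{C_0\ell}{\sqrt N},\quad\theta=\frac{\ell^5}{\sqrt N},\quad\omega=\frac{\ell^{-6}}{\sqrt N},\quad M=\lceil\ell^7\sqrt N\rceil .$$
Then $\ell/M\le\omega\le\rho\le\theta\le\beta$. We call an event *likely* if it fails with probability at most $CN^{-4}$.

Run Algorithm 1 with radius 1. By Lemma 1, for a large enough constant $C_0\ge1$, it is likely that $G(\pi,\lambda^0)\le\rho^2/8$ and $\|\bar\nu\|\le\rho/2$. By (3), the vector
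$$z=\bar u^0+\bar\nu-o-\lambda^0$$
then has norm at most $\rho$. Each likely event is assumed from the point where it is introduced. Their failure is accounted for at the end.

*1) Estimating increments from a panel:* Round a price $x$ at random to an adjacent vertex of the grid $N^{-2}\mathbb Z^T$, independently and without bias in each coordinate. Let $U_n^x$ be the response to the rounded price, so that $e_n(U_n^x,x)\le CN^{-2}$. Draw $U_n\sim\pi_n$ independently. With expectations over these draws only, put
$$\Delta_n^x=U_n^x-U_n,\qquad d(x)=\operatorname{av}\mathbb E\Delta_n^x,\qquad S(x)=\operatorname{av}\mathbb E\,\Delta_n^x\Delta_n^{x\top}.$$

The panel consists of $M$ independent uniform indices. Let $d_J$ and $S_J$ be the corresponding panel averages, counted with multiplicity. All four functions are continuous, since they interpolate their grid values multilinearly.

It is likely that, for all $\|x-\lambda^0\|\le3$ and all $v$,

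$$|v^\top(d_J-d)(x)|+\|(S_J-S)(x)v\|\le C\sqrt{\omega\,v^\top S(x)v}+C\omega\|v\|.\tag{11}$$

To see this, condition on the pilot, and fix a grid vertex $x$ and unit vectors $v,v'$. For a uniform index $n$, the variables $\mathbb E[v^\top\Delta_n^x]$ and $\mathbb E[(v'^\top\Delta_n^x)(v^\top\Delta_n^x)]$ are bounded by 4 and have second moments at most $4v^\top S(x)v$. Apply Bernstein's inequality, with a union bound over the $N^{O(T)}$ choices of a vertex and of $v,v'$ in an $N^{-2}$-net of the sphere. Passing from the net to the sphere costs $CN^{-2}$. Concavity of the square root extends the bound from the vertices to all $x$.

*2) Candidate prices:* Define the compact set
$$X=\{x:\|x-\lambda^0-d_J(x)\|\le\rho\}.$$
It lies within distance 3 of $\lambda^0$. For each $\|y\|\le\rho$, Brouwer's theorem provides $x\in X$ with $x=\lambda^0+y+d_J(x)$. We claim that for all $x,x'\in X$,

$$\|d_J(x)\|\le C\rho,\qquad\operatorname{av}\mathbb E\big[e_n(U_n^x,x')+e_n(U_n,x')\big]\le C\rho^2.\tag{12}$$

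Put $v=x'-\lambda^0$. The definition of regret gives
$$v^\top\Delta_n^x=e_n(U_n^x,x')-e_n(U_n^x,\lambda^0)-e_n(U_n,x')+e_n(U_n,\lambda^0).$$
Let $E_1,\dots,E_4$ be the averaged expectations of these four regrets, in order. Regrets are nonnegative and $|v^\top\Delta_n^x|\le2\|v\|$, so $v^\top S(x)v\le2\|v\|\sum_iE_i$. By (11) and the arithmetic-geometric mean inequality,

$$|E_1-E_2-E_3+E_4-v^\top d_J(x)|\le\tfrac12\sum_iE_i+C\rho\|v\|.\tag{13}$$

The pilot ensures $E_4\le\rho^2/8$.

First take $x'=x$. Then $E_1\le CN^{-2}$ and $v^\top d_J(x)\ge\|v\|^2-\rho\|v\|$. Inequality (13) becomes
$$\|v\|^2+\tfrac12(E_2+E_3)\le C\rho^2+C\rho\|v\|.$$
Hence $\|v\|$ and $\|d_J(x)\|$ are at most $C\rho$, and $E_2+E_3\le C\rho^2$.

Now $E_2$ depends only on $x$, while $v$ and $E_3$ depend only on $x'$. These bounds thus hold for every pair $x,x'\in X$. A second use of (13) gives $E_1\le C\rho^2$, which proves (12).

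*3) Rigid and flexible directions:* Following [15], let $\Sigma$ maximize $\det(\theta I+\Sigma)$ over the convex hull of $\{S_J(x):x\in X\}$. Write $\Sigma=\int S_J\,d\alpha$ for a finitely supported law $\alpha$ on $X$, and put $A=\theta I+\Sigma$.

First order optimality gives $\operatorname{tr}(A^{-1}S_J(x))\le\operatorname{tr}(A^{-1}\Sigma)\le T$, so $S_J(x)\preceq TA$ on $X$. Also, (11) implies $S(x)\preceq2S_J(x)+C\omega I$. Since $\omega\le\theta$, we obtain for all $x\in X$ and all $v$

$$S(x)\preceq CA,\quad\|A^{-1/2}(d_J-d)(x)\|\le C\sqrt\omega,\quad\|(S_J-S)(x)v\|\le C\sqrt\omega\,\|A^{1/2}v\|.\tag{14}$$

Let $P$ be the spectral projector of $\Sigma$ for the eigenvalues at most $\theta$, and let $Q=I-P$. Along $P$, increments are small enough for the panel to predict their average. Along $Q$, a small reserve of agents can move the aggregate at little cost.

> **Data:** Any fleet, target $o$, noise level $\eta$, parameter $\ell$.
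>
> **Result:** A price $\hat\lambda$ and schedules $\hat u_n\in\mathcal C_n$.
>
> 1. Draw the panel and run Algorithm 1. The panel discloses its types. Compute $\alpha,\Sigma,P,Q$.
> 2. Each agent broadcasts $P(u_n^0+\nu_n)$, which makes $Pz$ public. Solve $\hat\lambda=\lambda^0+Pz+d_J(\hat\lambda)$, replacing $Pz$ by $0$ if its norm exceeds $\rho$.
> 3. Each agent privately joins the *reserve* with probability $\beta$. A reserve agent draws $x\sim\alpha$, then $U_n^x$ and $U_n$, and sets $W_n=(U_n^x+U_n)/2$ and $D_n=U_n^x-U_n$. Any other agent draws $W_n=U_n^{\hat\lambda}$ and sets $D_n=0$.
> 4. Each agent broadcasts $Q(W_n+\nu_n)$. With $k=\hat\lambda+o-\bar\nu-\bar W$, this makes $Qk$ public. Solve $\beta\Sigma h=Qk$ in the range of $Q$, replacing $h$ by $0$ if $\|h\|>1/4$.
> 5. Agent $n$ runs $\hat u_n=W_n+D_n/2$ with probability $\frac12+h^\top D_n$, and $\hat u_n=W_n-D_n/2$ otherwise.
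>
> **Algorithm 3:** One broadcast in two orthogonal pieces

*4) The residual before correction:* Condition on Steps 1 and 2. Jensen's inequality and (14) give

$$\operatorname{av}\mathbb E\|P(W_n-u_n^0)\|^2\le\operatorname{tr}\big(PS(\hat\lambda)P\big)+4\beta\le C\beta.\tag{15}$$

Let $\zeta=\bar W-\mathbb E\bar W$, and note that $\sqrt{\beta\ell/N}=1/(\ell\sqrt N)$. By Bernstein's inequality, it is likely that the reserve has at most $2\beta N$ members, that $\|\zeta\|\le C\rho$, and that

$$\|P\zeta\|+\Big\|\operatorname{av}D_nD_n^\top-\beta\int S\,d\alpha\Big\|\le\frac C{\ell\sqrt N}.\tag{16}$$

We have $\mathbb E\bar W=\bar u^0+(1-\beta)d(\hat\lambda)+\frac\beta2\int d(x)\,d\alpha(x)$. By (12) and (14), this can be written
$$\mathbb E\bar W=\bar u^0+d_J(\hat\lambda)+q+O(\beta\rho),\qquad\|A^{-1/2}q\|\le C\sqrt\omega.$$
The equation solved in Step 2 then gives
$$k=-Qz-q-\zeta+O(\beta\rho).$$
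Since $\|Pq\|\le C\sqrt{\theta\omega}=C/\sqrt{\ell N}$ and $\omega\le\rho^2/\theta$, we conclude that

$$\|Pk\|\le\frac C{\sqrt{\ell N}},\qquad\|A^{-1/2}k\|\le\frac{C\rho}{\sqrt\theta}.\tag{17}$$

*5) The correction:* On the range of $Q$ we have $A\preceq2\Sigma$. By (17),
$$\|A^{1/2}h\|\le\frac{C\rho}{\beta\sqrt\theta},\qquad\|h\|\le\frac{C\rho}{\beta\theta}\le\frac C\ell.$$
For large $N$, the vector $h$ is therefore not replaced by zero.

Given Steps 1 to 4, the average of the $\hat u_n-W_n$ has mean $(\operatorname{av}D_nD_n^\top)h$. By (14) and (16), this mean differs from $\beta\Sigma h=Qk$ by at most
$$\frac C{\ell\sqrt N}+C\rho\sqrt{\frac\omega\theta}\le\frac C{\ell\sqrt N}.$$
Only the reserve's coins matter in Step 5. By Hoeffding's inequality, it is likely that they add at most $C/(\ell\sqrt N)$. The correction thus cancels $Qk$ up to this error, and (17) gives
$$\|\hat\lambda+o-\bar\nu-\operatorname{av}\hat u_n\|^2\le\frac C{\ell N}.$$

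It remains to bound the regrets in (3). Outside the reserve they are at most $CN^{-2}$. A reserve agent has regret at most $e_n(U_n^x,\hat\lambda)+e_n(U_n,\hat\lambda)$, whatever its last coin. By (12), the expected average regret, given Steps 1 and 2, is at most $C\beta\rho^2\le C/(\ell N)$.

On every outcome, $\hat u_n$ is a response to some $\lambda_j$ or to a price within distance 4 of $\lambda^0$. Since $\|\lambda_j+o\|\le1+\max_i\|\xi_i\|$, we always have
$$\tilde G\le C\big(1+\max_i\|\xi_i\|+\|\bar\nu\|\big)^2.$$
This bound has $L^2$ norm at most $C\ell^2$. By Cauchy-Schwarz, the failure of the likely events contributes at most $C\ell^2N^{-2}$. Altogether $\mathbb E\tilde G\le C/(\ell N)$, and (5) applies.

*6) Privacy:* Given $P$, the noises $P\nu_n$ and $Q\nu_n$ are independent. Fix the coins that an agent outside the panel uses in Step 3. Steps 2 and 4 then contribute at most $4/\eta^2$ each to $\mu^2$. Averaging over these coins preserves the bound, because $\chi^2$ is jointly convex.

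For a rigid agent, a simulator holding $y=u+\nu_n$ posts pure noise in the pilot, and then $Py$ and $Qy$. Its total variation error is at most $\epsilon/4+M/N\le\epsilon$, where $M/N$ accounts for selection into the panel. We have proved the following.

**Theorem 2:** Fix $T$ and $\eta$. Let $N\ge N_0(T,\eta)$ and $\log N\le\ell\le N^{1/16}$. For arbitrary compact sets in the unit ball and arbitrary continuous costs, Algorithm 3 is $(\eta,\ell^{-1/2},\mu,\lceil\ell^7\sqrt N\rceil)$-private with $\mu^2=8/\eta^2+1/\ell$. Its schedules are always feasible, and

$$\mathbb E\,G(\hat u,\hat\lambda)\le\frac{\kappa_{\min}}{2N}\Big(1+\frac{C(T,\eta)}{\sqrt\ell}\Big).\tag{18}$$

With $\ell=\log N$, each agent discloses its type with probability $O(\log^7N/\sqrt N)$. Apart from the pilot, every other agent publishes one noisy copy of $w_n=Pu_n^0+QW_n$. By (15), $\operatorname{av}\mathbb E\|w_n-\hat u_n\|^2\le C\ell^{-3}$, so this vector is on average close to the schedule that is run. For on/off chargers, the rounding loss of order $1/N$ in [10] does not appear in (18).

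### C. Lower bounds

*1) The constant is optimal:* Take the fleets of Section IV-B with $p=0$, and give the coordinates of $\vartheta$ independent squared cosine priors. All agents are rigid, so $f(\lambda)-f(\lambda^*)=\frac12\|\lambda-\bar u\|^2$. Lemma 2 gives $\mathbb E\|\hat\lambda-\vartheta\|^2\ge(1-o(1))T\eta^2/N$, whereas $\mathbb E\|\bar u-\vartheta\|^2\le Ts^2/N=o(1/N)$. Minkowski's inequality yields the following.

**Theorem 3:** Fix $T$ and $\eta$. For any protocols satisfying (P1) with $N\to\infty$ and $\delta\to0$, and any $\sigma\ge0$, there are $\sigma$-regularized fleets on which
$$\mathbb E[f(\hat\lambda)-f(\lambda^*)]\ge(1-o(1))\frac{\kappa_{\min}}{2N}.$$

The constants in (10) and (18) are therefore optimal, even for the dual error alone.

*2) Regularization or a panel is necessary:* Fix also $\mu$. Suppose that $(\eta,\delta,\mu,M)$-private protocols achieve $\mathbb EG\le(1+o(1))\kappa_{\min}/(2N)$ uniformly over convex fleets with $r_n=\frac\sigma2\|\cdot\|^2$, along a sequence with
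$$N\to\infty,\qquad\delta\to0,\qquad\sigma\sqrt N\to0,\qquad M/\sqrt N\to0.$$
We show that the output price would then detect $\sqrt N$ flexible agents better than (P2) allows.

In the fleets of Section IV-B, set $\vartheta_1=\eta t/\sqrt N$ and give the other coordinates independent squared cosine priors. Define
$$w=\frac1N\sum_{n\text{ flexible}}\hat u_{1,n},\qquad Y_N=\frac{\sqrt N}\eta(\hat\lambda_1-w),\qquad\mathcal R=\operatorname{av}e_n(\hat u_n,\hat\lambda).$$
The contribution of the rigid agents to the aggregate differs from $\vartheta$ by $o(N^{-1/2})$ in $L^2$. We use (3), and subtract the errors of the last $T-1$ coordinates, which Lemma 2 bounds from below. For both values of $p$, uniformly for bounded $t$, this leaves
$$\mathbb E_t(Y_N-t)^2+\frac{2N}{\eta^2}\mathbb E_t\mathcal R\le1+o(1).$$

The statistic $Y_N$ is a function of $\Pi^+$, and mixing over the other coordinates cannot increase Fisher information. Hence (9) holds. From now on take $t=0$. Lemma 3 shows that $Y_N$ converges in law to $\mathcal N(0,1)$. Then $\liminf\mathbb EY_N^2\ge1$, so $N\,\mathbb E\mathcal R\to0$.

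For $y>0$, consider the event $\mathcal A_y=\{\sqrt N|\hat\lambda_1|\le\eta y\}$. When $p=0$ we have $w=0$, so the limiting probability of $\mathcal A_y$ is at most $y$.

When $p=N^{-1/2}$, the fraction $\phi$ of flexible agents satisfies $\sqrt N\phi\to1$ in probability. The event $|\hat\lambda_1-w|\le\phi/2$ therefore has a limiting probability $c_1>0$ that depends only on $\eta$. On this event, the regrets of the flexible agents give
$$\mathcal R\ge\hat\lambda_1w+\phi\big(|\hat\lambda_1|-\sigma/2\big)\ge\frac\phi2\big(|\hat\lambda_1|-\sigma\big).$$
Since $N\mathcal R\to0$ in probability and $\sigma\sqrt N\to0$, it follows that $\liminf\mathbb P(\mathcal A_y)\ge c_1$ for every $y>0$.

Let $\mathbb P_0$ be the law of $\Pi$ for $p=0$. Let $\mathbb P'$ be its law for $p=N^{-1/2}$ when only agents outside the panel may be flexible. This restriction changes the law by at most $Mp\to0$ in total variation.

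Condition on $\vartheta$ and the panel. For $n\notin J$, write $\mathbb P'=(1-p)\mathbb P_n^{\rm r}+p\,\mathbb P_n^{\rm f}$, according to whether agent $n$ is rigid or flexible. We split the divergence agent by agent, as in [5], [22]. By (7), $d\mathbb P'/d\mathbb P_0$ is the product of the ratios $d\mathbb P'/d\mathbb P_n^{\rm r}$. Condition (P2) and joint convexity of $\chi^2$ give
$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)=\sum_{n\notin J}\mathrm{KL}(\mathbb P'\|\mathbb P_n^{\rm r})\le p^2\sum_{n\notin J}\chi^2(\mathbb P_n^{\rm f}\|\mathbb P_n^{\rm r})\le e^{\mu^2}-1.$$
By convexity, the bound survives the removal of the conditioning. Data processing through $\mathcal A_y$ then gives
$$c_1\log(1/y)-\log2\le e^{\mu^2}-1\quad\text{for all }y\in(0,1),$$
which is false. No such sequence of protocols exists, and this is equivalent to our last statement.

**Theorem 4:** For all $T,\eta,\mu$ there is $c>0$ with the following property. Let $N\ge1/c$, $\delta\le c$, $0\le\sigma\le c/\sqrt N$ and $M\le c\sqrt N$. For every $(\eta,\delta,\mu,M)$-private protocol, some fleet with convex sets and $r_n=\frac\sigma2\|\cdot\|^2$ has
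$$\mathbb E\,G(\hat u,\hat\lambda)\ge(1+c)\frac{\kappa_{\min}}{2N}.$$

Without a panel, the threshold $\sigma\asymp N^{-1/2}$ of Theorem 1 is thus of the right order. Without regularization, the panel of Theorem 2 is minimal up to a factor of order $\log^7N$.

## VI. Conclusion

For bounded fleets, a fixed horizon and public communication, the optimal privacy safe precision of load flattening is asymptotically $\kappa_{\min}/(2N)$. This is the error incurred by merely averaging one noisy message per agent. The duality gap attains it with regularization $\sigma\gg N^{-1/2}$, or with a panel slightly larger than $\sqrt N$. Under a bounded Rényi privacy loss, it cannot do so when both fall below small multiples of these scales.

Our algorithms use $O(N)$ rounds, and the design step of Algorithm 3 is not claimed to be computationally efficient. The correction terms decay slowly and have not been assessed numerically. Theorem 4 concerns the full gap, and we leave open whether the dual error alone can reach the constant $1/2$ with neither regularization nor a panel.

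## References

[1] F. Belletti, C. Le Floch, S. Moura, and A. M. Bayen, "Privacy-preserving dual splitting distributed optimization with application to load flattening in California," in *IEEE CDC*, 2015.

[2] S. Han, U. Topcu, and G. J. Pappas, "Differentially private distributed constrained optimization," arXiv:1411.4105.

[3] D. Chen and G. A. Chua, "Noisy dual mirror descent: A near optimal algorithm for jointly-DP convex resource allocation," in *NeurIPS*, 2024.

[4] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690.

[5] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[6] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002.

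[7] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[8] C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan, "ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm," arXiv:2008.12690.

[9] L. Steinberger, "Efficiency in local differential privacy," arXiv:2301.10600.

[10] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366.

[11] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476.

[12] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NIPS*, 2013.

[13] T. Murata and T. Suzuki, "DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning," in *ICML*, 2023.

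[14] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer, "The power of synergy in differential privacy: Combining a small curator with local randomizers," arXiv:1912.08951.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[16] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, vol. 25, 2015.

[17] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[18] I. Mironov, "Rényi differential privacy," in *IEEE CSF*, 2017.

[19] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[21] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér-Rao inequality," in *Proc. Second Berkeley Symposium*, 1951.

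[22] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," arXiv:1904.03564.
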